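# A Square-Root Law for the Worst-Case Leakage of K-Means over Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The k-means protocol of Vaidya and Clifton discloses the cluster of every entity after every iteration. We ask how many bits this can reveal about the $d$ attributes held at other sites, to a site that picks its own data once and then follows the protocol. For $n\ge d$ entities and fixed $k$, we show that $T$ iterations reveal $O(n\sqrt{dT\log(2+T/d)})$ bits, whatever the data. For two clusters, even $n$ and $d\le T\le n^2d$, we construct inputs on which $\Omega(n\sqrt{dT})$ bits are revealed, and we show that the logarithm is needed in part of this range. A site that can also plant $O(d+b+\log N)$ records, some outside the normal range, can use two clusters to recover any table of $N$ records with $b$-bit entries exactly.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Data mining

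**General Terms:** Security, Theory

**Keywords:** Privacy, clustering, information leakage

## 1. INTRODUCTION

Secure protocols often gain speed by opening some intermediate values. The security proof shows that nothing else is learned, but does not measure what the opened values give away.

Suppose a bank and a retailer hold different attributes of the same $n$ customers, and cluster them with the protocol of Vaidya and Clifton [17]. Neither sees a distance, or the other's part of a cluster center. Both see the assignment of customers to clusters after each iteration. Theorem 5 of [17] accepts this disclosure, and the discussion before it argues that it is hard to exploit. But the retailer is free to choose the attributes it submits. How much can it learn by choosing them well?

One assignment holds at most $n\log k$ bits, so $T$ assignments hold at most $Tn\log k$. We show that the true worst case grows roughly as the square root of $T$. If the bank has $d\le n$ attributes, $k=2$ and $n$ is even, it is

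$$n\cdot\min\{T,\ \sqrt{dT},\ nd\}\quad\text{bits},$$

up to a factor $O(\sqrt{\log(2+T/d)})$ (Theorem 4). The upper bound extends to every $n$, and to every $k$ at the price of a factor $\log k$. It needs no noise, no distributional assumption and no limit on precision.

The square root arises because the algorithm remembers only its current assignment, which for two clusters is $n$ bits. A binary search for a $b$-bit number needs $b$ bits of memory, so about $n/b$ searches can run at once. Reading $b$ bits of each of $nd$ numbers then takes about $db^2$ iterations. We show that suitable attributes make 2-means carry out these searches, and that no choice of attributes does much better.

The lower bound uses hidden tables of a special form. A second application of the same construction reads arbitrary bounded integer records, with the help of a few planted ones (Theorem 5). In both, the attacker submits artificial attributes of widely varying magnitude and otherwise behaves honestly. The security proof of [17] is not contradicted: we measure the disclosure that it permits.

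Section 2 gives the construction, and Section 3 proves the bounds. Section 4 treats arbitrary records, and Section 5 treats word length and termination. Related work and open questions come last.

## 2. READING HIDDEN ATTRIBUTES WITH TWO CLUSTERS

We merge the curious sites into one *attacker*, who holds a table $A$ with a row $a_e$ for each of the $n$ entities. It may have any number of columns. The other sites together hold the *hidden table* $X$, with rows $x_e\in\mathbb R^d$. The points to be clustered are $z_e=(a_e,x_e)$.

As in [17], each site picks its own share of the initial centers. Iteration $t$ assigns every point to its nearest center, publishes this assignment $s_t$, and moves each center to the mean of its cluster. We use squared Euclidean distance and exact arithmetic. Empty clusters are dropped. Ties follow priority orders fixed in advance, which may vary with the entity and the iteration. The *transcript* is $(s_1,\dots,s_T)$. Logarithms are to base 2.

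For the rest of this section $k=2$. We describe a device, the *reader*, that makes the transcript display an array of integers $f(\alpha,\beta,i)$ determined by $X$. Its parameters are as follows.

- Each integer has $B$ digits in base $R=2^w$.
- There are $p$ *lanes* $i$, which work in parallel, and $Q$ *blocks* $\beta$, which are visited in turn.
- An *address* $\alpha$ is an element of $[q_4]\times\dots\times[q_L]$, where $L\ge4$ and $q_\ell\ge2$ for $4\le\ell<L$. There are $q=q_4\cdots q_L$ addresses.

We also put $q_1=4$, $q_2=B$ and $q_3=Q$. Algorithm 1 shows the intended behavior. No site executes this algorithm. It describes what ordinary 2-means will do on the joint data.

**Algorithm 1** The reader

```
for all addresses α do
  displace the passive entities selected by α
  for β = 1 ... Q do
    clear all registers
    for c = 1 ... B, in all lanes i at once, do
      Sense: for 1 ≤ r < R, turn on sensor r if
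             f(α,β,i) ≥ register_i + r·R^(B−c)
      Copy:  write the number of sensors that are on into the relays
      Store: write the relays into digit c of register_i
      Clear: turn off the sensors and relays
    {register_i now displays f(α,β,i)}
```

### 2.1 Entities and Fields

Label the clusters $\pm1$. If an assignment $s$ puts $n/2$ entities in each, the new centers are $\mu_\pm=\bar z\pm\frac1n\sum_e s(e)z_e$, where a bar denotes the mean over all entities. Hence

$$\|z_e-\mu_-\|^2-\|z_e-\mu_+\|^2=\tfrac4n(\psi_e+\eta_e),$$

where

$$\psi_e=\Big\langle a_e-\bar a,\sum_{e'}s(e')a_{e'}\Big\rangle,\qquad \eta_e=\langle x_e-\bar x,\,Y\rangle,\qquad Y=\sum_{e'}s(e')x_{e'}.$$

We call $\psi_e$ the *chosen field* and $\eta_e$ the *hidden field*. The next label of $e$ is the sign of their sum.

The reader has three kinds of entities.

1. A *node* $v$ is a pair of entities $v^+,v^-$. It is *on* when their labels are $(+1,-1)$ and *off* when they are $(-1,+1)$. In formulas, $v$ also denotes its state, 1 or 0.
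2. A *passive entity* $h$ has a *rest label* $\sigma_h$ and a *box* $\prod_{\ell\ge4}I_{h\ell}$ of addresses that select it. It is *displaced* when its label is $-\sigma_h$. Its state is $u_h=(1+s(h))/2$. The two rest labels must occur equally often among all passive entities, and among those selected by any one address.
3. There are two *anchors* $o^+,o^-$.

An assignment is *regular* if every node is on or off, $o^\pm$ has label $\pm1$, and the clusters have equal size. In the *resting assignment* $s_0$, which is regular, all nodes are off and nothing is displaced.

We now prescribe an affine function $\phi$ of the states for each node and passive entity. Section 3.2 turns these into chosen fields. Let $H\ge R^B$ be a number that will bound the hidden fields, and put

$$V=4nH,\qquad V'=16n^2H,\qquad F=100n^4H^2.$$

### 2.2 The Clock

The clock has $L$ levels, and level $\ell$ is a chain of $m_\ell$ nodes. Level 1 is $\mathrm{go}_1,\mathrm{stop}_1,\dots,\mathrm{go}_4,\mathrm{stop}_4$. Level $\ell\ge2$ consists of the triples $\mathrm{go}_i,\mathrm{wait}_i,\mathrm{stop}_i$ for $i=1,\dots,q_\ell$.

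The *signals* of level $\ell$ are $E^\ell_i=\mathrm{go}_i-\mathrm{stop}_i$. Their sum $E^\ell$ enables the level below, and we set $E^{L+1}=1$. The four signals of level 1 trigger Sense, Copy, Store and Clear. The higher levels supply the loop indices. Put

$$W_1=1000n^2F,\qquad W_{\ell}=(30m_{\ell-1}m_\ell)^2W_{\ell-1}.$$

For a node $v$ of level $\ell$, let prev and next be its neighbors in the chain. The first node has $\mathrm{prev}=1$ and the last has $\mathrm{next}=0$. Define

$$\phi_v=W_\ell(\mathrm{prev}+\mathrm{next}+8v)+12W_\ell(E^{\ell+1}-1)+\begin{cases}-W_\ell/2&\text{for go and stop,}\\ -W_\ell+F(\mathrm{last}_{\ell-1}-\frac12)&\text{for wait,}\end{cases}$$

where $\mathrm{last}_{\ell-1}$ is the last node of level $\ell-1$.

### 2.3 Latches and Passive Entities

The remaining nodes are *latches*. They are the sensors $S_{\beta ir}$, the relays $U_{ij}$ and the register bits $D_{icj}$, where $1\le r<R$, $0\le j<w$ and $1\le c\le B$. Bit $D_{icj}$ has place value $\omega_{cj}=2^jR^{B-c}$. Let $\delta_{rj}$ be bit $j$ of $r$ minus bit $j$ of $r-1$.

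A latch $v$ has $\phi_v=5Fv+\text{data}+\text{control}$, with the following terms.

| Latch | Data | Control |
|---|---|---|
| $S_{\beta ir}$ | $\frac12-\sum_{c,j}\omega_{cj}D_{icj}-r\sum_cR^{B-c}E^2_c+V'\sum_j\delta_{rj}U_{ij}$ | $F(E^3_\beta+E^1_1-2)-10FE^1_4$ |
| $U_{ij}$ | $V'(\sum_{\beta,r}\delta_{rj}S_{\beta ir}-\frac12)+V\sum_cD_{icj}$ | $F(E^1_2-1)-10FE^1_4$ |
| $D_{icj}$ | $V(U_{ij}-\frac12)-\omega_{cj}\sum_{\beta,r}S_{\beta ir}$ | $F(E^2_c+E^1_3-2)-10F(1-E^3)$ |

A passive entity has

$$\phi_h=4H\sigma_h\Big(\sum_{\ell\ge4}\big(1-\sum_{i\in I_{h\ell}}E^\ell_i\big)-\frac12\Big).$$

The coefficients will be inner products, so they must be symmetric. They already are within each chain and among the latches. In every other case, a go or stop node $v$ occurs in the formula of a node or passive entity that does not occur in $\phi_v$. We add to $\phi_v$ the state of that node or entity, with the same coefficient. We call these additions *return terms*.

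## 3. LEAKAGE DISCUSSION

We first fix the measure of leakage and state two borrowed tools. We then verify the reader, prove a counting theorem, and combine the two.

### 3.1 Measuring Leakage

**Definition 1.** $\mathrm{Leak}_k(n,d,T)$ is the logarithm of the number of transcripts that occur as $X$ ranges over $\mathbb R^{n\times d}$, maximized over $A$, the initial centers and the tie orders.

For a deterministic program, the logarithm of the number of outputs is the standard worst-case measure of leakage [16]. It equals the largest mutual information between $X$ and the transcript over all distributions of $X$. Random initial centers and tie orders are covered by conditioning on the coins. The attacker's shares of the centers add nothing, since it can compute them from $A$ and the transcript.

A *question* on a set $\mathcal X$ is a function $\mathcal X\to\{0,1\}$. A subset of $\mathcal X$ *shatters* a set $J$ of questions if its elements give all $2^{|J|}$ answer patterns. We use two known results.

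**Sauer–Shelah lemma** [13, 14]. Let $1\le b\le m$. A subset of $\{0,1\}^m$ that shatters no $b$ coordinates has at most $(em/b)^b$ elements.

**Warren's bound** ([19], in the form given in [4]). If $P\ge D$, then $P$ polynomials of degree at most 2 in $D$ real variables take at most $(16eP/D)^D$ sign patterns in $\{-,0,+\}^P$.

### 3.2 The Attacker's Table

**THEOREM 1.** *For a reader with $\nu$ nodes there is a table $A$ with $\nu+2$ columns such that, in every regular assignment,*

$$\psi_{v^\pm}=\pm\phi_v,\qquad |\psi_h-2\phi_h|\le1,\qquad \pm\psi_{o^\pm}\ge2H.$$

PROOF. Let $K_{vv'}$ be the coefficient of node $v'$ in $\phi_v$. Add an index 0, and let $K_{0v}=K_{v0}$ be the constant term of $\phi_v$. Put $K_{00}=2F+(20\sum_v|K_{0v}|)^2$.

*Stage 1: $K$ is positive definite.* The diagonal entries are $8W_\ell$ on level $\ell$ and $5F$ on latches. Divide each entry $K_{vv'}$ by $\sqrt{K_{vv}K_{v'v'}}$, and consider the absolute values of the off-diagonal entries in one row.

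- Chain neighbors contribute at most $1/4$.
- An entry between levels $\ell-1$ and $\ell$ is at most $12W_{\ell-1}$ before division, and $1/(20m_{\ell-1}m_\ell)$ after. So each adjacent level contributes at most $1/20$.
- Entries between the clock and the latches contribute at most $n\cdot10F/\sqrt{40FW_1}=1/20$.
- Entries among latches contribute at most $nV'/(5F)\le1/20$.
- All entries involving index 0 contribute at most $1/20$.

Every row sums to less than $1/2$. By Gershgorin's theorem, $K\succeq\frac12\operatorname{diag}K\succeq F\cdot I$. So $K$ is the Gram matrix of a basis $g_0,(g_v)$ of $\mathbb R^{\nu+1}$.

*Stage 2: passive entities.* Let $k_h$ be the vector of coefficients of $\phi_h$, with the constant term at index 0. Then $\|k_h\|\le4nH$. Let $g_h$ be the vector whose inner products with the basis are $k_h$. It satisfies $\|g_h\|^2=k_h^\top K^{-1}k_h\le1/n^2$. Put

$$Z=g_0+\sum_{v\text{ on}}g_v+\sum_hu_hg_h.$$

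Then $\langle g_v,Z\rangle=\phi_v$ and $|\langle g_h,Z\rangle-\phi_h|\le1/n$.

*Stage 3: the rows.* Let $g_*$ be a vector along one new coordinate, and define

$$a_{v^\pm}=\pm\tfrac12g_v,\qquad a_h=g_h,\qquad a_{o^\pm}=-\tfrac12\sum_hg_h\pm\Big(g_0+g_*+\tfrac12\sum_vg_v+\tfrac12\sum_hg_h\Big).$$

The rows sum to zero. In a regular assignment, $\sum_es(e)a_e=2Z+2g_*$. This gives the first two claims. The chosen field of $o^\pm$ is $\pm2\|g_*\|^2$ plus a bounded term independent of $g_*$, so a long enough $g_*$ gives the third. □

### 3.3 The Reader

**THEOREM 2.** *Let $A$ be as in Theorem 1, and suppose that $X$ has the following properties.*

1. *In every regular assignment, $|\eta_e|\le H$ for all $e$.*
2. *There are integers $0\le f(\alpha,\beta,i)<R^B$ such that $|\eta_{S^\pm_{\beta ir}}\mp f(\alpha,\beta,i)|\le\frac14$ in every regular assignment in which all sensors are off and the displaced entities are exactly those selected by $\alpha$.*

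*Given a bound on the hidden rows and on the other sites' initial shares, the attacker can pick its initial share so that the first $20BQq$ assignments display every $f(\alpha,\beta,i)$.*

PROOF. We first follow the iteration from $s_0$. The four stages below form one induction on time. They show that the two entities of each node always receive opposite labels and that the passive entities stay balanced. The anchors never move, by Theorem 1. So every assignment is regular.

*Stage 1: the clock.* On level $\ell$, the return terms and the hidden field together have magnitude at most

$$12m_{\ell-1}W_{\ell-1}+10nF+H<W_\ell/4,$$

where the first term is absent for $\ell=1$. Wait nodes have no return terms, and $H<F/4$.

Suppose that in each chain the nodes that are on form a prefix. Then all signals are 0 or 1, and at most one per level is 1. The formula for $\phi_v$ gives two rules, which preserve the prefix property.

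- If $E^{\ell+1}=0$, all of level $\ell$ turns off.
- If $E^{\ell+1}=1$, the prefix grows by one node, unless the chain is complete or the next node is a wait node and $\mathrm{last}_{\ell-1}=0$. In these two cases it is unchanged.

Put $\tau_1=8$ and $\tau_\ell=q_\ell(\tau_{\ell-1}+3)$. Suppose level $\ell$ becomes enabled while it and all lower levels are off, and stays enabled until it completes. We claim that it completes in $\tau_\ell$ steps, and that one step later all lower levels are off.

This is clear for $\ell=1$. For $\ell\ge2$, suppose $\mathrm{go}_i$ turns on at time $t$ with the lower levels off. By induction, level $\ell-1$ completes at time $t+\tau_{\ell-1}$. One step later $\mathrm{wait}_i$ is on and the levels below $\ell-1$ are off. At the second step $\mathrm{stop}_i$ is on. At the third, level $\ell-1$ is off and $\mathrm{go}_{i+1}$, if it exists, is on. This proves the claim.

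The signals therefore run through the nested loops of Algorithm 1. For each $(\alpha,\beta,c)$, the signals $E^1_1,\dots,E^1_4$ equal 1 in this order, each for exactly one iteration. Also, $E^3=0$ immediately before each block begins.

We have $\tau_3+6\le20BQ$, and $\tau_\ell+6\le q_\ell(\tau_{\ell-1}+6)$ whenever $q_\ell\ge2$. Hence $\tau_L\le q_L(\tau_{L-1}+6)\le20BQq$.

*Stage 2: passive entities.* If the signals show an address in the box of $h$, then $\sigma_h\phi_h=-2H$. Otherwise $\sigma_h\phi_h\ge2H$. So the entities displaced at time $t+1$ are those selected by the address shown at time $t$. None is displaced if no complete address is shown. In both cases the passive entities are balanced. Whenever $E^1_1=1$, the current address was already shown at the previous step, so the correct entities are displaced.

*Stage 3: latches.* The data term and the hidden field together have magnitude at most $nV'+H\le F/4$. Consequently:

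- If the $-10F$ term of its control is active, a latch turns off.
- Otherwise, a latch that is on stays on, since $5F-2F>F/4$.
- A latch that is off stays off unless its control is zero.

Call a latch *armed* if it is off and its control is zero. Its data term and hidden field then decide its next state.

*Stage 4: the search.* The registers are cleared before each block. Consider Sense for digit $c$, and write $f=f(\alpha,\beta,i)$. By induction, all sensors and relays are off, and register $i$ holds the first $c-1$ digits of $f$ followed by zeros. Call this value $\rho$.

The armed latches are the sensors of block $\beta$. By property 2, the total field of $S^\pm_{\beta ir}$ is within $1/4$ of

$$\pm\big(f-\rho-rR^{B-c}+\tfrac12\big).$$

This is a half-integer, so the two entities receive opposite labels. The sensor turns on exactly when $r\le r^*$, where $r^*$ is digit $c$ of $f$.

At Copy the relays are armed. The sum $\sum_{r\le r^*}\delta_{rj}$ is bit $j$ of $r^*$. Since $V'/2>BV+H$, relay $U_{ij}$ takes this value. At Store the bits $D_{icj}$ are armed. There are at most $n/2$ sensors and $V/2>nH/2+H$, so each bit copies its relay. Clear then restores the induction hypothesis for digit $c+1$. After digit $B$, the labels of the register entities spell out $f$.

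It remains to start the run. The attacker takes $\pm\lambda\sum_es_0(e)a_e$ as its initial shares. Its contribution to the first distance difference of $e$ is then $4\lambda\psi_e(s_0)$. No latch is armed in $s_0$, so $\psi_e(s_0)$ is nonzero and has the sign found above. For large $\lambda$ it outweighs the contribution of the other sites, and $s_1$ is the successor of $s_0$. □

### 3.4 Counting Adaptive Histories

The upper bound rests on a fact that does not involve clustering.

**THEOREM 3.** *A procedure examines an unknown $x\in\mathcal X$ for $T$ rounds. Each round has a menu of at most $2^m$ batches, each of $m$ questions. The procedure picks one batch as a function of the earlier answers and learns its answers at $x$. Suppose $\mathcal X$ shatters no set of more than $\Delta$ questions from the menus. Then, for every integer $1\le b\le m$, the logarithm of the number of answer sequences is at most*

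$$T+Tb\log(em/b)+3m\Delta/b.$$

PROOF. A *history* is a sequence of answers to the first few rounds. Its *cell* is the set of $x$ that produce it. Let $N_t(J)$ count the histories of length $t$ whose cell shatters $J$. Let $M_t(i)$ be the maximum of $N_t(J)$ over sets $J$ of $ib$ menu questions, or zero if there is no such set. The number we want is $M_T(0)$. Put $\gamma=(em/b)^b$.

Fix $J$ with $|J|=ib$ and a history $\pi$ of length $t-1$. Call a one-round extension of $\pi$ *good* if its cell shatters $J$. If $\pi$ has a good extension, its own cell shatters $J$. So the histories with at most $\gamma$ good extensions contribute at most $\gamma M_{t-1}(i)$ to $N_t(J)$.

Suppose $\pi$ has more than $\gamma$ good extensions. By the Sauer–Shelah lemma, they take all $2^b$ patterns on some set $I$ of $b$ questions of the current batch. Each question in $I$ is constant on the cell of a good extension, so $I$ is disjoint from $J$. Each of these cells shatters $J$, so the cell of $\pi$ shatters $I\cup J$.

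The menu offers at most $4^m$ sets $I$, and a history has at most $2^m$ extensions. Therefore

$$M_t(i)\le\gamma M_{t-1}(i)+8^mM_{t-1}(i+1).$$

We have $M_0(i)\le1$, and $M_0(i)=0$ for $i>\Delta/b$. Induction on $t$ gives $M_t(i)\le(2\gamma)^t\,8^{m(\Delta/b-i)}$. Take $t=T$ and $i=0$. □

### 3.5 Overall Leakage

**THEOREM 4.** *Let $1\le d\le n$ and $T\ge1$.*

*(a) For every $k\ge2$,*
$$\mathrm{Leak}_k(n,d,T)=O\Big(n\log k\cdot\min\big\{T,\ \sqrt{dT\log(2+T/d)},\ nd\big\}\Big).$$

*(b) For even $n$,*
$$\mathrm{Leak}_2(n,d,T)=\Omega\big(n\cdot\min\{T,\ \sqrt{dT},\ nd\}\big).$$

*(c) Fix $\varepsilon>0$. For large even $n$, $d\le n^{1-\varepsilon}$ and $T\ge n^2/d$,*
$$\mathrm{Leak}_2(n,d,T)=\Theta\big(n\cdot\min\{\sqrt{dT\log n},\ nd\}\big).$$

*The constants are absolute in (a) and (b), and depend on $\varepsilon$ in (c).*

PROOF. *Part (a).* Write an assignment as $m=n\lceil\log k\rceil$ bits. The bound $mT$ is immediate. For the other two bounds, fix $s_1$ at a cost of $m$ bits.

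For a fixed assignment $s$, the cluster means are affine functions of $X$. So the next label of an entity is determined by the tie order and the signs of at most $k^2$ polynomials of degree at most 2 in the $D=nd$ entries of $X$. Over all assignments and entities there are at most $k^nnk^2$ such polynomials, and their signs determine the run. Warren's bound gives $O(nd\cdot n\log k)$ bits.

For the middle bound we apply Theorem 3. The menu has one batch for each assignment $s$. Its questions ask for the $m$ bits of the successor of $s$, as functions of $X$. If $\Delta\ge D$ questions are shattered, Warren's bound gives $2^\Delta\le(16ek^2\Delta/D)^D$. So we may take $\Delta=O(D\log k)=O(md)$.

Put $y=\sqrt{(T/d)\log(2+T/d)}$. The bound to be proved is $O(mdy)$. It follows from the first bound if $T<d$, and from the third if $y>m$. Otherwise $1\le y\le m$, and we take $b=\lceil m/y\rceil$. Theorem 3 gives

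$$O\Big(\frac{mT}{y}\log(2+T/d)+\Delta y\Big)=O(mdy).$$

*A family of hidden tables.* Let $n\ge100$ be even and put $n_0=\lfloor n/100\rfloor$. We claim that

$$\mathrm{Leak}_2(n,d,20BQq)\ \ge\ pQq\cdot Bw \tag{1}$$

whenever $pQ(R-1)$, $pBw$ and $q$ are at most $n_0$ and $\min\{pQ,q\}\le d$.

Use a reader with $L=4$. It has at most $12n_0+8$ nodes. Give each address two passive entities, with opposite rest labels, that only this address selects. With the anchors, this makes at most $26n_0+18\le n$ entities. Pad to $n$ with pairs of passive entities that have opposite rest labels and equal boxes.

Let $f$ be any array of integers in $[0,R^B)$. Since $\min\{pQ,q\}\le d$, we can write $f(\alpha,\beta,i)=\langle\xi_{\beta i},\zeta_\alpha\rangle$ in $\mathbb R^d$, using standard basis vectors on the smaller side. Define the hidden rows as follows.

- The entity $S^\pm_{\beta ir}$ has $\pm\xi_{\beta i}$.
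- The passive entity of address $\alpha$ with rest label $\sigma$ has $-\sigma\zeta_\alpha/4$.
- The anchor $o^\pm$ has $\pm\big((R-1)\sum_{\beta,i}\xi_{\beta i}+\frac14\sum_\alpha\zeta_\alpha\big)$.
- All other rows, including the padding, are zero.

Then $\bar x=0$. With the sensors off and nothing displaced, $Y=0$. Displacing the entities selected by $\alpha$ makes $Y=\zeta_\alpha$. So property 2 of Theorem 2 holds with no error.

There are finitely many arrays, so one $H$ and one $\lambda$ serve them all. By Theorem 2, different arrays give different transcripts. This proves (1).

*Part (b).* With $A=0$ and two distinct initial centers in the hidden coordinates, the first assignment already takes $2^n$ values. This settles the cases $n<100$ and $T<20$. Otherwise take $w=1$ and

$$q=\min\{d,n_0,\lfloor T/20\rfloor\},\qquad Q=B=\min\{n_0,\lfloor\sqrt{T/(20q)}\rfloor\},\qquad p=\lfloor n_0/B\rfloor.$$

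Then $20BQq\le T$. By (1), the leakage is at least $n_0qB/2=\Omega(n\min\{nq,\sqrt{qT}\})$. Since $q=\Theta(\min\{d,T\})$, the claim follows.

*Part (c).* The upper bound follows from (a): if $T\le n^3$ then $\log(2+T/d)=O(\log n)$, and if $T>n^3$ then the minimum is $nd$.

For the lower bound take $q=n_0$, $w=\lfloor\log(n_0/d)\rfloor=\Theta(\log n)$ and

$$Q=\min\Big\{d,\Big\lfloor\sqrt{Tdw/(40n_0^2)}\Big\rfloor\Big\},\qquad p=\lfloor d/Q\rfloor,\qquad B=\lfloor n_0/(pw)\rfloor.$$

These are positive because $Td\ge n^2$ and $pw\le d2^w\le n_0$. The conditions of (1) hold, with $pQ\le d$. Since $p\ge d/(2Q)$, we have $20BQq\le40n_0^2Q^2/(dw)\le T$. Since $pBw\ge n_0/2$, the leakage is at least $n_0^2Q/2$, as required. □

Part (c) shows that the logarithm cannot be removed from (a). For example, $d=\lfloor\sqrt n\rfloor$ and $T=n^2$ give leakage $\Theta(n\sqrt{dT\log n})$.

## 4. HANDLING ARBITRARY RECORDS

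The hidden rows used above come in opposite pairs, which real data will not. An attacker can dispense with this structure if it can plant a few entities whose hidden records it chooses, for example by opening accounts at the bank.

**THEOREM 5.** *Let $k=2$, and let $N$ genuine entities have arbitrary hidden records in $\{0,\dots,2^b-1\}^d$. Suppose the attacker knows a bound on the other sites' initial shares, and may plant $O(d+b+\log N)$ entities whose hidden entries are signed integers of $O(b+\log(Nd))$ bits. Then it has a table with $O(d+b+\log N)$ attributes, depending only on $N$, $d$ and $b$, for which the first $O(Nd(b+\log N))$ assignments determine every genuine record.*

PROOF. The genuine entities will be passive. Call a planted entity *blank* if its hidden row is zero.

*Stage 1: addresses.* Add one or two blanks to the genuine entities, so that their number $N'$ is even. Give half of them each rest label. Use $t=\lceil\log N'\rceil$ address levels, each with $q_\ell=2$. The top level picks a half.

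By repeated splitting, partition the $2^{t-1}$ settings of the other levels into $N'/2$ boxes. Within each half, give one box to each entity. Every address now selects exactly one of the $N'$ entities.

For each half, add one blank passive entity with the opposite rest label, selected by all addresses of that half. The balance requirements of Section 2.1 then hold, and $q<2N'$.

*Stage 2: planted records.* Take $p=w=1$, $Q=d$ and $B=b+\lceil\log N\rceil+1$. The reader has $4d+4B+6t+9$ nodes, which gives the stated numbers of planted entities and attributes.

Let $\Gamma$ be the least power of 4 that is at least $4d\,2^{b+B}$. The two sensor entities of block $\beta$ get $\pm\Gamma$ times the $\beta$-th standard basis vector. The anchors get $\pm(\Gamma+2^{B-2})\mathbf 1$, where $\mathbf 1$ is the all-ones vector. All other planted entities are blank.

When the sensors are off,

$$Y=2^{B-1}\mathbf 1+\sum_{h\text{ genuine}}s(h)x_h,$$

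so each $Y_\beta$ is an integer in $[0,2^B)$. The planted rows sum to zero, so the coordinates of $\bar x$ lie in $[0,2^b)$. The hidden fields of sensor $\beta$ are $\pm\Gamma Y_\beta-\langle\bar x,Y\rangle$, and $|\langle\bar x,Y\rangle|\le\Gamma/4$.

Thus $X/\sqrt\Gamma$ satisfies the hypotheses of Theorem 2 with $f(\alpha,\beta,1)=Y_\beta$, for an $H$ depending only on $N,d,b$. Scaling all points and centers does not change the transcript. The attacker therefore multiplies its table and initial share by $\sqrt\Gamma$.

*Stage 3: decoding.* After $20Bdq$ iterations, the attacker knows $Y$ for every address. An address of a blank among the $N'$ entities gives the resting value $Y^0$. An address of a genuine entity $h$ gives $Y^0-2\sigma_hx_h$. Their difference determines $x_h$. □

## 5. PRECISION AND TERMINATION ANALYSIS

The reader does not need exact real attributes. Every decision in the proof of Theorem 2 has slack at least $1/4$. Since $m_\ell\le3q_\ell$ and $L\le4+\log q$, all entries of $K$ are at most $(nHq)^{O(1)}$, and $g_*$ can be given a length of the same order.

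Round the vectors $g$ to $O(\log(nHq))$ bits before forming the rows. The identities $\bar a=0$ and $\sum_es(e)a_e=2Z+2g_*$ still hold exactly, and every field changes by less than $1/8$. In both applications $H$ can be taken polynomial in $n$ and $R^B$. So the attacker's entries need $O(Bw+\log n)$ bits in Theorem 4, and $O(b+\log(Nd))$ bits in Theorem 5. The protocol's arithmetic must admit numbers of this size.

The protocol of [17] stops when the centers move by less than a threshold. This only truncates the transcript, so it adds at most $\log T$ bits to the upper bound.

A fixed threshold does not stop the reader. Some clock node changes at every step up to $\tau_L$. As $K\succeq F\cdot I$ and $\|g_h\|\le1/n$, the vector $Z$ moves by at least $\sqrt F-1$. Each center therefore moves by at least $2(\sqrt F-1)/n$. Increasing $H$, and $\lambda$ for the first iteration, makes the movement exceed any given threshold.

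### 5.1 Sites That Change Their Input

Theorem 4(a) requires the attacker's distances to come from one fixed table. A site that may submit arbitrary distances in each iteration can obtain leakage linear in $nT$, even when $d=1$.

To see this, let $n$ be even. Take $n/2-1$ pairs of hidden values $\pm y_i$ with $y_i\in[0,1]$, and one anchor pair $\pm(\frac12+\sum_iy_i)$. In odd iterations, the site forces the assignment in which $\pm y_i$ has label $\mp1$ and the anchors have labels $\pm1$. Then $Y=1$. In even iterations, it holds the anchors in place and compares every $y_i$ with a threshold of its choice.

Binary search now yields $(n/2-1)\lfloor T/2\rfloor$ bits, for every $T$. Binding each site to a single input is therefore what brings the growth down from linear to a square root.

## 6. CONCLUSIONS

Some protocols later than [17] hide the intermediate assignments [2, 9]. Others release only noisy centers [8]. Sharing labels remains a design choice in recent work on vertical clustering [1, 10]. The survey of Hegde et al. [6] notes how difficult it is to assess such intermediate disclosures.

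The closest attacks observe cluster centers. Li and Luo [7] study reconstruction from intermediate centers as a hidden subset sum problem. Yang, Luo and Li [20] recover records from the way the centers change over time. Cohen et al. [3] recover points by deleting controlled records and watching the centers move. Our attacker sees no hidden coordinate of any center. We know of no earlier bound that captures how the worst-case leakage of the assignments grows with the number of iterations.

The reader borrows from two lines of work. Driving a symmetric threshold network by a counter with much larger weights is the method of Orponen [11] and of Šíma, Orponen and Antti-Poika [15], who build on Goles and Martínez [5]. Vattani [18] used gadgets that reset smaller gadgets to slow k-means down, and Roughgarden and Wang [12] made k-means simulate general computation. Both use many clusters. Here the weights must form a Gram matrix, the two clusters must stay balanced, and the device must respond to data that its designer does not know. The proof of Theorem 3 adapts a step from the standard inductive proof of the Sauer–Shelah lemma: when every branch shatters a set, the parent shatters a larger one.

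Several questions remain. A factor of at most $O(\sqrt{\log n})$ still separates our bounds for some parameters, and we have not determined the dependence on growing $k$. The upper bound limits the total information disclosed and does not protect any particular entity. The attacks use long runs and attributes of very different magnitudes, so they say little about natural data. It would be useful to know how much leaks when every site must also prove that its values lie in a narrow public range.

## 7. REFERENCES

[1] B. Belucci, K. Lounici, V. R. Kostic, and K. Meziani. VertCoHiRF: Decentralized vertical clustering beyond k-means. arXiv:2602.07279, 2026.

[2] P. Bunn and R. Ostrovsky. Secure two-party k-means clustering. In *ACM CCS*, pages 486–497, 2007.

[3] A. Cohen, R. Kohen, K. Nissim, and U. Stemmer. Protecting the undeleted in machine unlearning. arXiv:2602.16697, 2026.

[4] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

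[5] E. Goles and S. Martínez. Exponential transient classes of symmetric neural networks for synchronous and sequential updating. *Complex Systems*, 3:589–597, 1989.

[6] A. Hegde, H. Möllering, T. Schneider, and H. Yalame. SoK: Efficient privacy-preserving clustering. *Proceedings on Privacy Enhancing Technologies*, 2021(4).

[7] Q. Li and L. Luo. On the privacy of federated clustering: A cryptographic view. arXiv:2312.07992, 2023.

[8] F. Mazzone et al. Privacy-preserving vertical k-means clustering. arXiv:2504.07578, 2025.

[9] P. Mohassel, M. Rosulek, and N. Trieu. Practical privacy-preserving k-means clustering. *Proceedings on Privacy Enhancing Technologies*, 2020(4).

[10] F. Nie et al. Federated and balanced k-means: Communication efficiency, privacy, and heterogeneity. arXiv:2611.27114, 2026.

[11] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8(2):403–415, 1996.

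[12] T. Roughgarden and J. R. Wang. The complexity of the k-means method. In *European Symposium on Algorithms*, 2016.

[13] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

[14] S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

[15] J. Šíma, P. Orponen, and T. Antti-Poika. On the computational complexity of binary and analog symmetric Hopfield nets. *Neural Computation*, 12(12):2965–2989, 2000.

[16] G. Smith. On the foundations of quantitative information flow. In *FoSSaCS*, pages 288–302, 2009.

[17] J. Vaidya and C. Clifton. Privacy-preserving k-means clustering over vertically partitioned data. In *ACM SIGKDD*, pages 206–215, 2003.

[18] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45:596–616, 2011.

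[19] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

[20] G. Yang, L. Luo, and Q. Li. Breaking privacy in federated clustering: Perfect input reconstruction via temporal correlations. arXiv:2511.07073, 2025.
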